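\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\expit}{expit}
\allowdisplaybreaks

\title{Beyond double robustness: necessary and sufficient conditions for estimating continuous treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of a dose-response curve are consistent when either the treatment density or the outcome regression can be estimated. We determine what is actually needed. Take arbitrary treatment and outcome models, assume overlap, and leave the marginal laws of dose and covariates unrestricted. A curve of bounded variation can then be estimated uniformly consistently if and only if two combinatorial dimensions are finite, one measured along covariates and one along doses. Equivalently, double robustness must hold locally in each direction, and the two directions may rely on different nuisance functions. This gives four routes to consistency in place of two, and every estimable model is assembled from them. On the additional routes neither nuisance function need be estimable, and the product of their errors can stay bounded away from zero for every choice of fits. One estimator covers any finite collection of estimable models. The required sample size is bounded above and below by polynomials in the two dimensions.
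\end{abstract}

\section{Introduction}

When a treatment comes in doses, its effect is summarized by the mean outcome $\theta(a)$ that would result if everyone received dose $a$. Recovering this curve from observational data requires some model. Robins and Ritov (1997) showed, already for binary treatments, that no estimator is uniformly consistent when the treatment mechanism and the outcome regression are both unrestricted. Kennedy, Ma, McHugh and Small (2017) showed that one good model is enough, even without a parametric form for the curve. The error of their estimator is that of a univariate smoother plus the product of two nuisance errors. Between these results lies a basic question: for which pairs of treatment and outcome models can the curve be estimated at all?

To see what an answer must explain, take the study in Kennedy et al.\ of nurse staffing and hospital readmission penalties. An analyst might consider two models for staffing and two for the risk of a penalty.
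\begin{itemize}
\item[T1.] The log odds of one staffing level against another are linear in hospital characteristics, with coefficients that vary arbitrarily with the levels.
\item[T2.] Staffing is truncated normal, with location and scale that vary arbitrarily with hospital characteristics.
\item[O1.] Risk is monotone in staffing for each type of hospital, and otherwise arbitrary.
\item[O2.] Risk is logistic in hospital characteristics, with coefficients that vary arbitrarily with staffing.
\end{itemize}
Each model contains an unrestricted function. We will see that the curve is estimable under T1 with O1 and under T2 with O2, but not under T1 with O2 or T2 with O1. No rule that assigns each model a size, and asks that the sizes be small enough, can produce this pattern.

Work since 2017 has supplied many sufficient conditions. These cover cross-fitted and series estimators (Colangelo and Lee, 2020; Semenova and Chernozhukov, 2021), monotone curves (Westling et al., 2020), and higher-order corrections under H\"older smoothness (Bonvini and Kennedy, 2022; Zhang et al., 2026). Kernel and balancing methods use the structure of the outcome model to avoid estimating the treatment density (Kim and Wang, 2026; Sengupta and Imai, 2026). For scalar effects, matching lower bounds are known in smoothness classes (Robins et al., 2009) and in neighborhoods of given nuisance fits, where the product of errors is optimal (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). We know of no earlier necessary and sufficient condition for the curve under general nuisance classes.

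The closest results are in learning theory. Hu and Peale (2022) introduced the mutual fat-shattering dimension of two classes and showed that it characterizes realizable multiaccuracy, a notion linked to propensity adjustment by Kim et al.\ (2022). Applied to functions of dose and covariates jointly, that dimension is infinite in all four pairings above. Separately, shattering along axis-parallel lines is known to govern approximation and learning of a single class in product spaces (Chernikov and Towsner, 2020; Coregliano and Malliaris, 2024; Holzman et al., 2026). There the class must be controlled along both axes, which none of the four models is.

We prove that the curve is estimable exactly when a mutual dimension is finite along covariates and another is finite along doses. The central fact is that control of one nuisance function along one axis combines with control of the other along the other axis. We show that this mechanism and double robustness, used locally, account for every estimable model. Section 2 defines the model, Section 3 gives the characterization with finite-sample bounds, and Section 4 returns to the examples. Proofs are in the Appendix.

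\section{Background}

\subsection{Data and notation}

The data are $n$ independent copies of $(L,A,Y)$, where covariates $L$ and dose $A$ take values in standard Borel spaces $\cL$ and $\cA$. The main case is an interval $\cA$, but vector and discrete treatments are included. Let $Q$ and $\varpi$ be the marginal laws of $L$ and $A$, and let $w(l,a)$ be the density of $(L,A)$ with respect to $Q\times\varpi$. If the dose has conditional density $\pi(a\mid l)$, then $w$ is $\pi$ divided by the marginal density, so $1/w$ is the usual stabilized weight. Put
\[
\mu(l,a)=\E(Y\mid L=l,A=a),\qquad \theta(a)=\int\mu(l,a)\,dQ(l),\qquad r(l,a)=\mu(l,a)-\theta(a).
\]

\subsection{Identification and model}

Under consistency, positivity and ignorability, $\theta(a)$ is the mean potential outcome at dose $a$; see Gill and Robins (2001) for the continuous case. We study $\theta$ as a feature of the observed-data law, defined $\varpi$-almost everywhere.

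A treatment model $\cE$ and an outcome model $\cM$ are nonempty classes of measurable functions on $\cL\times\cA$. To express robustness we allow $K$ candidate pairs $(\cE_\kappa,\cM_\kappa)$, only one of which need be right. Given a class $\Theta$ of curves, let $\cP$ consist of the laws for which $\theta\in\Theta$ and, for some $\kappa\le K$, $\eta\in\cE_\kappa$ and $m\in\cM_\kappa$,
\begin{equation}\label{model}
\log w(l,a)=\eta(l,a)+u(a)+v(l),\qquad r(l,a)=m(l,a)-\int m(l',a)\,dQ(l').
\end{equation}
The functions $u,v$ and the marginals $Q,\varpi$ are unrestricted. Thus $\cE$ models the odds ratio between dose and covariates, as in Chen (2007), and $\cM$ models how covariates move the outcome away from the curve. Keeping the curve separate from the nuisance models follows Evans and Didelez (2024). Direct models for $\pi$ and $\mu$ are submodels, with $\eta=\log\pi$ and $m=\mu$. Double robustness is the case $K=2$ with $\cM_1$ and $\cE_2$ unrestricted.

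\begin{assumption}
Boundedness: $|\eta|\le B$, $|m|\le1$, $|\theta|\le1$ and $|Y|\le4$.
\end{assumption}
\begin{assumption}
Regularity: for each $\delta>0$ there is $H(\delta)<\infty$ such that, under every finitely supported law, $\Theta$ is covered by at most $e^{H(\delta)}$ balls of $L_1$ radius $\delta$. Each of $\cE_\kappa,\cM_\kappa,\Theta$ has a countable subclass whose restrictions to any finite set are dense in those of the class.
\end{assumption}
\begin{assumption}
Richness: $\Theta$ contains the constants in $[-1,1]$, and its members take every pair of values in $[-1,1]^2$ at any two distinct doses.
\end{assumption}

Assumption 1 includes overlap. Integrating $w(l,a)w(l',a')\le e^{4B}w(l,a')w(l',a)$ over $(l',a')$, and doing the same for the reverse bound, gives $e^{-4B}\le w\le e^{4B}$. The entropy condition in Assumption 2 makes the curve estimable in the absence of confounding, and we take $H$ nonincreasing. The countability condition serves only to ensure measurability.

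Assumption 3 is used only for lower bounds. Some such condition is needed: if the curve is known to be constant and $m$ does not depend on dose, then $\theta=\E(Y)$ under any treatment model. The leading example on an interval is the class $\Theta_{\rm BV}$ of curves bounded by 1 with total variation at most 2. It satisfies Assumption 3, and $H(\delta)=O(1/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Our upper bounds apply equally to the twice differentiable curves of Kennedy et al., given a bound on the derivatives.

We call the curve \emph{estimable} over a model $\cP'$ if
\[
R_n(\cP')=\inf_{\hat\theta}\sup_{P\in\cP'}\E_P\int|\hat\theta-\theta|\,d\varpi\longrightarrow0 .
\]
This is the uniform notion of Robins and Ritov, which is what honest shrinking confidence sets require. Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change between occurrences.

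\section{Main results}

\subsection{Two dimensions and a splitting property}

A class $\cF$ \emph{$\eps$-shatters} $x_1,\dots,x_N$ if there are levels $s_i$ such that, for each $\sigma\in\{-1,1\}^N$, some $f\in\cF$ has $\sigma_i\{f(x_i)-s_i\}>\eps$ for all $i$ (Kearns and Schapire, 1994). Following Hu and Peale, let $\dim_\eps(\cF,\cG)$ be the supremum of the sizes of sets $\eps$-shattered by both $\cF$ and $\cG$. Define
\begin{align*}
d_L(\eps)&=\sup_{\kappa,a,a'}\dim_\eps\big(\{\eta(\cdot,a)-\eta(\cdot,a'):\eta\in\cE_\kappa\},\ \{m(\cdot,a):m\in\cM_\kappa\}\big),\\
d_A(\eps)&=\sup_{\kappa,l,l'}\dim_\eps\big(\{\eta(l,\cdot)-\eta(l',\cdot):\eta\in\cE_\kappa\},\ \{m(l,\cdot)-m(l',\cdot):m\in\cM_\kappa\}\big).
\end{align*}
The first counts covariate values at which both models leave a comparison of two doses unconstrained. The second counts doses at which both leave a comparison of two covariate values unconstrained.

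Next we define a local form of double robustness. Two classes $\cF,\cG$ on a finite probability space $(\mathcal X,\rho)$ \emph{split with entropy $h$ at accuracy $\delta$} if, for some set $S\subseteq\mathcal X$, the class $\cF$ is covered by at most $e^h$ balls of radius $\delta$ in the seminorm $\int_S|\cdot|\,d\rho$, and $\cG$ is covered by at most $e^h$ such balls in $\int_{S^c}|\cdot|\,d\rho$. So one class is small on $S$ and the other is small on the rest.

For finitely supported $Q$ and $\varpi$, each $\eta$ determines a unique $w_\eta$ satisfying \eqref{model} with these marginals (Sinkhorn, 1967), and each $m$ determines $r_m$. Let $h_L(\delta)$ be the least $h\in[0,\infty]$ such that
\[
\{w_\eta(\cdot,a):\eta\in\cE_\kappa\}\quad\text{and}\quad\{r_m(\cdot,a):m\in\cM_\kappa\}
\]
split under $Q$ with entropy $h$ at accuracy $\delta$, for every $\kappa$, all such marginals, and every $a$ in the support of $\varpi$. Define $h_A(\delta)$ in the same way from $w_\eta(l,\cdot)$ and $r_m(l,\cdot)$ under $\varpi$.

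\subsection{Characterization of estimable models}

\begin{theorem}\label{main}
Under Assumptions 1--3 the following are equivalent.
\begin{enumerate}
\item[(a)] The curve is estimable over $\cP$.
\item[(b)] The curve is estimable over the laws in $\cP$ whose dose takes at most two values, and also over those whose covariate takes at most two values.
\item[(c)] $d_L(\eps)<\infty$ and $d_A(\eps)<\infty$ for every $\eps>0$.
\item[(d)] $h_L(\delta)<\infty$ and $h_A(\delta)<\infty$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

The proof is completed in Appendix A.7. Condition (b) says that there are only two obstructions. One is that of Robins and Ritov, with two doses and many covariate values. The other is its transpose, with many doses and one binary covariate. Condition (c) can be checked from the classes without reference to any distribution.

Condition (d) describes how estimation succeeds. Two axis-parallel lines pass through a point $(l,a)$. On each line the splitting set names a nuisance function whose model is small there. The points therefore fall into four regions:
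\begin{center}
\begin{tabular}{l|cc}
 & $w$ small along doses & $r$ small along doses\\ \hline
$w$ small along covariates & weighting & crossed\\
$r$ small along covariates & crossed & regression
\end{tabular}
\end{center}
Double robustness uses the diagonal. Theorem 1 shows that all four regions may be used together, in any arrangement, and that there is no further case.

A simple calculation suggests why crossing works. Suppose that on a small rectangle $w$ depends only on $a$ and $\mu$ only on $l$. They are then uncorrelated under $Q\times\varpi$ restricted to the rectangle. Hence the unadjusted mean of $Y$ there, $\iint w\mu/\iint w$, equals the average of $\mu$, however rough the two functions are. This resembles compensated compactness in analysis (Murat, 1978). In general there are no such rectangles to start from, the marginals are unknown, and the regions depend on which candidate pair is right.

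\subsection{Proposed estimator and upper bound}

The estimator never selects a candidate pair or a region. It has three steps.
\begin{enumerate}
\item Keep $n_0$ complete observations. Add doses and covariates from separate subsamples to form two shuffled lists of length $N\gg n_0$. Given the lists, each complete observation is approximately a draw from an $N\times N$ grid with known marginals.
\item On this grid, find a rule that minimizes the worst-case error, allowing a penalty for distance from the model. This is a finite-dimensional convex problem.
\item To estimate $\theta(a)$, insert $a$ among the added doses and read off the rule's value at $a$.
\end{enumerate}

The bound allows all $K$ pairs to be misspecified. For a law $P^*$ with $|Y|\le4$ and $e^{-4B}\le w^*\le e^{4B}$, let $\Delta(P^*)$ be the infimum of $\iint(|w^*-w|+|\mu^*-\mu|)\,dQ\,d\varpi$ over laws in $\cP$ with the same marginals $Q,\varpi$.

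\begin{theorem}\label{upper}
Let Assumptions 1 and 2 hold, and let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] $h_L(C\delta)\le C\{1+d_L(\delta)\}\delta^{-4}\log^2(1/\delta)$, and likewise for $h_A$ and $d_A$.
\item[(b)] If $n\ge C\delta^{-3}[\log K+H(\delta)+\delta^{-2}\{1+h_L(\delta)\}\{1+h_A(\delta)\}]$, then one estimator satisfies
\[
\E_{P^*}\int|\hat\theta-\theta^*|\,d\varpi\le C\{\delta+\Delta(P^*)\}
\]
for all laws $P^*$ as above.
\end{enumerate}
In particular $R_n(\cP)\le C\delta$ whenever
\begin{equation}\label{size}
n\ge C\big[\delta^{-3}\{\log K+H(\delta)\}+\delta^{-14}\{1+d_L(\delta)\}\{1+d_A(\delta)\}\big].
\end{equation}
\end{theorem}

Appendices A.2--A.5 give the proof. For part (b), we put an arbitrary prior on the grid model and reveal a small amount of information about the nuisance functions. This need not determine either function, but it makes them nearly uncorrelated under the posterior. Because so little is revealed, the predictive law of the next observation hardly changes. The curve computed from that predictive law is therefore accurate even when nothing is revealed.

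\subsection{Lower bound}

\begin{theorem}\label{lower}
Under Assumptions 1 and 3:
\begin{enumerate}
\item[(a)] If $d_L(\eps)\ge Cn^2$, the minimax risk over laws in $\cP$ with two doses is at least $c\eps^2$.
\item[(b)] If $d_A(\eps)\ge Cn^2$, the minimax risk over laws in $\cP$ with two covariate values and a constant curve is at least $c\eps^2$.
\end{enumerate}
Suppose also that $\cA$ is an open interval, $\Theta=\Theta_{\rm BV}$, and all $\eta$ and $m$ are right-continuous in dose. Then under either condition the minimax risk over laws in $\cP$ whose dose has a Lebesgue density is at least $c\eps^2$.
\end{theorem}

The proof is in Appendix A.6. No convexity is assumed. Shattering prescribes only signs, so the values of a nuisance function could encode information about its whole sign pattern. We use priors under which no such information can be read from $n$ observations, and introduce confounding through a marginal law.

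\begin{corollary}\label{cor}
Under Assumptions 1--3, if the curve is estimable under each candidate pair separately, then it is estimable over their union. If $H(\delta)$ is bounded by a polynomial in $1/\delta$, then $R_n(\cP)=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $d_L(\eps)$ and $d_A(\eps)$ are bounded by polynomials in $1/\eps$.
\end{corollary}

Thus a multiply robust estimator exists for every finite collection of estimable pairs.

\section{Examples}

A class with finite uniform entropy at every scale shatters only boundedly many points at each scale. The same holds for differences of its sections. Theorem 2 therefore covers the doubly robust model in which one nuisance class satisfies the entropy condition of Kennedy et al.\ and the other is unrestricted.

For the models in the Introduction, take $\cA=(0,1)$, $\cL=[-1,1]^p$ and $\Theta=\Theta_{\rm BV}$. Subject to Assumption 1, they are
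\begin{align*}
\text{T1: }&\eta=\beta(a)^{\rm T}l, & \text{O1: }&m(l,\cdot)\text{ monotone for each }l,\\
\text{T2: }&\eta=b_1(l)a-b_2(l)a^2,\ b_2>0, & \text{O2: }&m=\expit\{\gamma_0(a)+\gamma(a)^{\rm T}l\},
\end{align*}
with arbitrary measurable coefficient functions. A linear space, or a monotone transform of one, shatters no more points than its dimension. Functions of total variation at most $V$ can $\eps$-shatter at most $1+V/(2\eps)$ points, as one sees by subtracting the functions that realize the two alternating sign patterns. For small $\eps$ this gives
\begin{center}
\begin{tabular}{lccc}
\hline
Pair & $d_L(\eps)$ & $d_A(\eps)$ & Curve estimable?\\ \hline
T1, O1 & $\le p$ & $\le1+2/\eps$ & yes\\
T2, O2 & $\le p+1$ & $\le2$ & yes\\
T2, O1 & $\infty$ & $\le2$ & no\\
T1, O2 & $\le p$ & $\infty$ & no\\ \hline
\end{tabular}
\end{center}
The infinite entries arise because both models contain an arbitrary function of the same argument. By Corollary 1, one estimator converges at a polynomial rate whenever the first row or the second row is correct.

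In the last row, both nuisance models are parametric in any two-dose study, yet even a constant curve is not estimable. An irregular dose distribution is not the cause. Since these models allow step-function coefficients, the doses in the proof of Theorem 3(b) can be replaced by equal subintervals of $(0,1)$. The dose densities then lie between $1/3$ and $3$.

The positive result in the first row cannot be obtained from a product of nuisance errors.

\begin{theorem}\label{product}
Consider T1 with O1, with $p=1$ and $B\ge1$. For every $n$,
\[
\inf_{\hat w,\hat\mu}\ \sup_{P\in\cP}\ \E_P\iint|\hat w-w|\,|\hat\mu-\mu|\,dQ\,d\varpi\ \ge\ \log\cosh 1>0.4 .
\]
This remains true if $Q$ and $\varpi$ are known to be uniform, so that $w=\pi$.
\end{theorem}

The proof is in Appendix A.8. By Cauchy--Schwarz the same bound holds for the product of the $L_2(Q)$ errors, averaged over doses. That product is the remainder in Theorem 2 of Kennedy et al. Here it cannot vanish uniformly for any nuisance estimators, although the curve is estimable at a polynomial rate.

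\section{Discussion}

We have characterized the treatment and outcome models under which a dose-response curve is estimable. For a binary treatment every bounded class is small along doses, so the crossed routes add nothing to the diagonal ones. For a continuous treatment they do. An analyst can combine knowledge of how outcomes respond to dose with knowledge of how assignment depends on covariates, without being able to estimate either process.

Three limitations remain. The estimator is not claimed to be computationally efficient. The upper and lower bounds agree only up to polynomials, and we do not claim that the exponent in \eqref{size} is sharp. Finally, necessity uses unrestricted marginals and Assumption 3. With a fixed marginal law, bounded dose densities, or a smaller class of curves, our conditions remain sufficient but may be stronger than needed.

\section*{References}
{\small
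\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021) A theory of PAC learnability of partial concept classes. arXiv:2107.08444.
\item Austin, T. (2018) Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 1--119.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023) The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bonvini, M. and Kennedy, E. H. (2022) Fast convergence rates for dose-response estimation. arXiv:2207.11825.
\item Chen, H. Y. (2007) A semiparametric odds ratio model for measuring association. \emph{Biometrics}, 63, 413--421.
\item Chernikov, A. and Towsner, H. (2020) Hypergraph regularity and higher arity VC-dimension. arXiv:2010.00726.
\item Colangelo, K. and Lee, Y.-Y. (2020) Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
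\item Coregliano, L. N. and Malliaris, M. (2024) High-arity PAC learning via exchangeability. arXiv:2402.14294.
\item Evans, R. J. and Didelez, V. (2024) Parameterizing and simulating from causal models. \emph{J. R. Statist. Soc.} B, 86, 535--568.
\item Fan, K. (1953) Minimax theorems. \emph{Proc. Natl Acad. Sci.}, 39, 42--47.
\item Gill, R. D. and Robins, J. M. (2001) Causal inference for complex longitudinal data: the continuous case. \emph{Ann. Statist.}, 29, 1785--1811.
\item Haussler, D., Littlestone, N. and Warmuth, M. K. (1994) Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.}, 115, 248--292.
\item Holzman, R., Moran, S. and Shlimovich, A. (2026) Uniform laws of large numbers in product spaces. arXiv:2603.24493.
\item Hu, L. and Peale, C. (2022) Comparative learning: a sample complexity theory for two hypothesis classes. arXiv:2211.09101.
\item Jin, J. and Syrgkanis, V. (2024) Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
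\item Kearns, M. J. and Schapire, R. E. (1994) Efficient distribution-free learning of probabilistic concepts. \emph{J. Comput. Syst. Sci.}, 48, 464--497.
\item Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017) Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Statist. Soc.} B, 79, 1229--1245.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022) Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl Acad. Sci.}, 119.
\item Kim, S.-J. and Wang, K. (2026) Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
\item Montanari, A. (2008) Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 385--403.
\item Murat, F. (1978) Compacit\'e par compensation. \emph{Ann. Scuola Norm. Sup. Pisa}, 5, 489--507.
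\item Raghavendra, P. and Tan, N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}, 373--387.
\item Robins, J. M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.}, 16, 285--319.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. \emph{Electron. J. Statist.}, 3, 1305--1321.
\item Semenova, V. and Chernozhukov, V. (2021) Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econometrics J.}, 24, 264--289.
\item Sengupta, S. and Imai, K. (2026) Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.
\item Sinkhorn, R. (1967) Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly}, 74, 402--405.
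\item van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer.
\item Westling, T., Gilbert, P. and Carone, M. (2020) Causal isotonic regression. \emph{J. R. Statist. Soc.} B, 82, 719--747.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026) Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{list}}

\appendix
\section{Appendix}

\subsection{Guide to notation and standard tools}

We write $\avg$ for an arithmetic mean, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $[x]$ for $x$ rounded down to a multiple of $\delta$. All priors have finite support. For a bounded variable $X$ and a finite-valued variable $G$, put
\[
e(X\mid G)=\min_\phi\E|X-\phi(G)| .
\]
A conditional median attains the minimum. The quantity $e(X\mid G)$ is a seminorm in $X$ that vanishes on functions of $G$. It decreases when $G$ is refined and is concave in the underlying law. Applying a Lipschitz map to $X$ multiplies it by at most the Lipschitz constant. Also $e(X\mid G)\le\E|X-X'|$ if $X'$ is a conditionally independent copy of $X$ given $G$.

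We use three published results.
\begin{itemize}
\item \emph{Orientation} (Haussler et al., 1994). If a set of binary vectors has VC dimension at most $d$, the graph joining vectors that differ in exactly one coordinate can be oriented with all out-degrees at most $d$.
\item \emph{Minimax} (Fan, 1953). If $F(x,y)$ is continuous and convex in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.
\item \emph{Scaling} (Sinkhorn, 1967). Rescaling the rows and columns of a positive matrix produces exactly one matrix with given positive probability vectors as marginals.
\end{itemize}

\subsection{Prediction along a line}

The next lemma says that at most points one of two functions can be predicted. Its proof uses the agreement concepts of Hu and Peale (2022) and the orientation argument for partial concepts (Alon et al., 2021).

\begin{lemma}\label{pred}
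Let $\cF,\cG$ take values in $[-M,M]$, with $\dim_\gamma(\cF,\cG)\le d$. Let $(f,g)$ have any prior on $\cF\times\cG$. For fixed $x_0,\dots,x_k$ put $e_f=e\{f(x_0)\mid f(x_1),\dots,f(x_k)\}$, and define $e_g$ likewise. If the $x_i$ are drawn independently from one finitely supported law, then
\[
\E_x\{(e_f-2\gamma)_+(e_g-2\gamma)_+\}\le 32M^2d/(k+1).
\]
\end{lemma}

\begin{proof}
Only the separate laws of $f$ and $g$ matter, so make them independent. Fix the points. Let $f'$ be a conditionally independent copy of $f$ given its values at $x_1,\dots,x_k$. Construct $g'$ in the same way, with $(g,g')$ independent of $(f,f')$. Put
\[
p_s=\Pr\{f(x_0)>s+\gamma,\ f'(x_0)<s-\gamma\},
\]
and define $q_t$ from $g,g'$. By symmetry of the two copies,
$e_f\le\E|f(x_0)-f'(x_0)|\le2\gamma+2\int_{-M}^Mp_s\,ds$, and similarly for $e_g$. It therefore suffices to show that $\E_x(p_sq_t)\le2d/(k+1)$ for all $s,t$.

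Let a pair of functions label $x$ by 1 if $f(x)>s+\gamma$ and $g(x)>t+\gamma$, by 0 if $f(x)<s-\gamma$ and $g(x)<t-\gamma$, and by $*$ otherwise. Group the possible label vectors on $x_0,\dots,x_k$ by the positions of their stars. Each group has VC dimension at most $d$. Orient its graph with out-degrees at most $d$.

With probability $p_sq_t$, the pair $(f,g)$ labels $x_0$ by 1 and $(f',g')$ labels it by 0. Their other labels agree, so one of the two vectors has an outgoing edge in coordinate 0. The two pairs have the same law. Hence $p_sq_t$ is at most twice the probability that the vector of $(f,g)$ has an outgoing edge in coordinate 0. The same bound holds with any $x_i$ in the role of $x_0$, using the same orientations. These $k+1$ bounds sum to at most $2d$, and exchangeability of the points finishes the proof.
\end{proof}

\subsection{Proof of Theorem 2(a)}

Fix $\kappa$ and finitely supported $Q,\varpi$, and put any prior on $(\eta,m)\in\cE_\kappa\times\cM_\kappa$. Let $J=\lceil\delta^{-2}\rceil$ and $k=\lceil(1+d)\delta^{-2}\rceil$, where $d$ is $d_L(\delta)$ in Step 1 and $d_A(\delta)$ in Step 2. We may assume $d<\infty$. In both steps $e(\cdot\mid G)$ refers to the prior with the sampled points held fixed, and the displayed expectations average over those points. The bounds on $w$ and $\eta$ show that differences of $u$, and of $v$, are at most $10B$ in absolute value.

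\emph{Step 1: a line of fixed dose.} Fix $a_0$. Independently draw $a_1,\dots,a_J$ from $\varpi$ and $l_0,\dots,l_k$ from $Q$. Let $G$ record the rounded values of
\[
\eta(l_t,a_s),\quad m(l_t,a_0),\quad u(a_s)-u(a_0),\quad \int m(l,a_0)\,dQ(l)\qquad(0\le s\le J,\ 1\le t\le k).
\]
This record does not involve $l_0$. Put
\[
x_s=e\{[\eta(l_0,a_0)]-[\eta(l_0,a_s)]\mid G\},\qquad y=e\{[m(l_0,a_0)]\mid G\},\qquad \bar x=\avg_{s\ge1}x_s .
\]
The rounded functions here are within $\delta$ of those defining $d_L$, so their mutual dimension at scale $2\delta$ is at most $d$. Lemma \ref{pred}, applied given the doses, yields $\E\{(x_s-4\delta)_+(y-4\delta)_+\}\le C\delta^2$. By convexity this also holds for $\bar x$. Since $\min(\bar x,y)\le4\delta+\{(\bar x-4\delta)_+(y-4\delta)_+\}^{1/2}$, we get $\E\min(\bar x,y)\le C\delta$.

Write $w_s=w(l_0,a_s)$ and $r_0=r(l_0,a_0)$. Then $e(r_0\mid G)\le y+2\delta$, and
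\begin{equation}\label{ratio}
\frac1{w_0}=\avg_{s\ge1}\frac{w_s}{w_0}+\frac{1-\avg_{s\ge1}w_s}{w_0}.
\end{equation}
Given $\eta$ and $l_0$, the variables $w_1,\dots,w_J$ are independent, bounded and have mean 1. So the last term has mean absolute value at most $C\delta$. By \eqref{model}, $\log(w_s/w_0)$ is within $2\delta$ of $[\eta(l_0,a_s)]-[\eta(l_0,a_0)]$ plus a recorded number. Thus $e(w_s/w_0\mid G)\le C(x_s+\delta)$. Inversion is Lipschitz on the range of $w$, so $e(w_0\mid G)$ is at most $C\bar x$ plus a nonnegative term of mean at most $C\delta$. Therefore
\begin{equation}\label{line}
\E\min\big[e\{w(l_0,a_0)\mid G\},\ e\{r(l_0,a_0)\mid G\}\big]\le C\delta .
\end{equation}

\emph{Step 2: a line of fixed covariate.} Fix $l_0$. Independently draw $l_1,\dots,l_J$ from $Q$ and $a_0,\dots,a_k$ from $\varpi$. Now let $G$ record the rounded values of $\eta(l_s,a_t)$, $m(l_s,a_t)$ and $v(l_s)-v(l_0)$, for $0\le s\le J$ and $1\le t\le k$. Define two pseudometrics on $\{0,\dots,J\}$ by
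\[
x_{ij}=e\{[\eta(l_i,a_0)]-[\eta(l_j,a_0)]\mid G\},\qquad y_{ij}=e\{[m(l_i,a_0)]-[m(l_j,a_0)]\mid G\}.
\]
Lemma \ref{pred} gives $\E\{(x_{ij}-4\delta)_+(y_{ij}-4\delta)_+\}\le C\delta^2$ for all $i,j$.

Take distinct $s,t\ge1$. By the triangle inequality, at most one of the three pairs in $\{0,s,t\}$ has $x_{ij}<x_{0s}/2$, and at most one has $y_{ij}<y_{0t}/2$. Some pair has neither property, so
\[
(x_{0s}-8\delta)_+(y_{0t}-8\delta)_+\le4\sum_{\{i,j\}\subseteq\{0,s,t\}}(x_{ij}-4\delta)_+(y_{ij}-4\delta)_+ .
\]
This also holds for $s=t$. Averaging over $s,t$ and arguing as before gives $\E\min(\bar x,\bar y)\le C\delta$, where $\bar x=\avg_{s\ge1}x_{0s}$ and $\bar y=\avg_{t\ge1}y_{0t}$.

Now write $w_s=w(l_s,a_0)$ and $r_s=r(l_s,a_0)$. For $s\ge1$ these have means 1 and 0 given $(\eta,m,a_0)$. Use \eqref{ratio} and $r_0=\avg_{s\ge1}(r_0-r_s)+\avg_{s\ge1}r_s$. They bound $e(w_0\mid G)$ by $C\bar x$ and $e(r_0\mid G)$ by $\bar y$, up to nonnegative terms of mean at most $C\delta$. So \eqref{line} holds in this direction too.

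\emph{Step 3: from prediction to splitting.} Let $(\mathcal X,\rho)$ be either line, and write $w(x),r(x)$ for the restrictions to it. The record $G$ depends on auxiliary points that are independent of the test point $x$. Repeat their selection $\lceil\log_2(1/\delta)\rceil$ times independently, and let $G^+$ collect the records. For fixed auxiliary points, $G^+$ has at most $V$ possible values, where
\[
\log(2V)\le C(1+d)\delta^{-4}\log^2(1/\delta).
\]
Let $\alpha(x)$ and $\beta(x)$ be the averages of $e\{w(x)\mid G^+\}$ and $e\{r(x)\mid G^+\}$ over the auxiliary points.

For fixed $x$, one of the two functions attains the minimum in \eqref{line} with probability at least $1/2$. Predict it from the first repetition in which it does so. There is no such repetition with probability at most $\delta$. Otherwise the mean error is at most twice the mean of that minimum. Hence $\int\min(\alpha,\beta)\,d\rho\le C_1\delta$ for every prior, where $C_1$ depends only on $B$.

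For $s:\mathcal X\to[0,1]$, the integral $\int\{s\alpha+(1-s)\beta\}\,d\rho$ is affine in $s$ and concave in the prior. The minimax theorem gives one $s$ for which it is at most $C_1\delta$ under all priors. With $S=\{s\ge1/2\}$, all priors satisfy
\[
\int_S\alpha\,d\rho\le2C_1\delta,\qquad\int_{S^c}\beta\,d\rho\le2C_1\delta .
\]
Suppose $2V$ of the functions $w_\eta$ were pairwise more than $10C_1\delta$ apart on $S$. Put the uniform prior on them, with $m$ fixed. For any auxiliary points, a predictor based on $G^+$ outputs at most $V$ functions. Each is within $5C_1\delta$ of at most one of the chosen $w_\eta$. So $\int_S\alpha\,d\rho\ge5C_1\delta/2$, a contradiction. A maximal separated set is therefore a cover of radius $10C_1\delta$ with fewer than $2V$ members. The same argument covers the functions $r_m$ on $S^c$. \qed

\subsection{Estimation on a finite grid}

The following lemma treats the four routes together.

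\begin{lemma}\label{four}
Let $|X|,|X'|\le M$ with $M\ge1$, and let $U,V$ be finite-valued. Then $|\cov(X,X')|$ is at most a universal constant times
\[
M^2\big[\min\{e(X\mid U),e(X'\mid U)\}+\min\{e(X\mid V),e(X'\mid V)\}+I(U;V)^{1/2}\big].
\]
\end{lemma}

\begin{proof}
Let $s$ be the sum of the two minima, and let $\phi(U),\psi(V)$ be conditional medians attaining them. By Pinsker's inequality, the law of $(U,V)$ is within total variation $\iota=I(U;V)^{1/2}$ of the product of its marginals.

If the minima are attained by different members of $\{X,X'\}$, then $\cov(X,X')=\cov\{\phi(U),\psi(V)\}+O(Ms)$, and the covariance on the right is $O(M^2\iota)$. If both are attained by $X$, say, then $\E|\phi(U)-\psi(V)|\le s$. Under the product law this mean is at most $s+2M\iota$. Some constant $x$ therefore satisfies $\E|X-x|\le2s+2M\iota$, and $|\cov(X,X')|\le2M\E|X-x|$.
\end{proof}

Write $h_L,h_A$ for $h_L(\delta),h_A(\delta)$, and set
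\[
T=\lceil(1+h_L)\delta^{-2}\rceil,\qquad H_0=1+\log K+H(\delta)+2Th_A,\qquad n_0=\lceil H_0\delta^{-2}\rceil,\qquad N=\lceil n_0/\delta\rceil .
\]
Fix lists $a_1,\dots,a_N$ and $l_1,\dots,l_N$, and take their empirical laws as marginals. Each choice of $(\kappa,\eta,m,\theta)$ gives arrays
\[
w_{ij}=w_\eta(l_j,a_i),\qquad r_{ij}=r_m(l_j,a_i),\qquad\theta_i=\theta(a_i),\qquad\mu_{ij}=\theta_i+r_{ij}.
\]
Every row and column of $w$ averages to 1, and $\avg_jr_{ij}=0$.

A \emph{state} consists of such a choice together with arbitrary arrays $w^*_{ij}\in[e^{-4B},e^{4B}]$ and $\mu^*_{ij}\in[-4,4]$. Its discrepancy is $\Delta=\avg_{ij}(|w^*_{ij}-w_{ij}|+|\mu^*_{ij}-\mu_{ij}|)$. For $y\in\{-4,4\}$ put
\[
p(i,j,y)=\frac{w_{ij}}{2N^2}\Big(1+\frac{y\mu_{ij}}{16}\Big),
\]
and define $p^*$ from the starred arrays. Note that $p$ is a probability mass function. The grid data are triples $Z_1,\dots,Z_{n_0}$ of the form $(i,j,y)$, with distinct rows and distinct columns, drawn with probability proportional to $\prod_tp^*(Z_t)$.

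\begin{lemma}\label{grid}
There is a rule $\hat\theta$ from the grid data to $[-1,1]^N$, measurable in the lists, such that $\E\avg_i|\hat\theta_i-\theta_i|\le C(\delta+\Delta)$ in every state.
\end{lemma}

\begin{proof}
We first bound the Bayes risk under an arbitrary prior on states.

\emph{Labels.} For each $\kappa$ and each row $i$, fix a splitting set and two covers as in the definition of $h_L$. Let $U_i$ be the pair of indices of the covering balls containing the rows $w_{i\cdot}$ and $r_{i\cdot}$, with ties broken by a fixed rule. Define $V_j$ for columns in the same way. These labels take at most $e^{2h_L}$ and $e^{2h_A}$ values. Under any law on states with $\kappa$ fixed,
\begin{equation}\label{labels}
\begin{split}
\avg_j\min\{e(w_{ij}\mid U_i),e(r_{ij}\mid U_i)\}&\le2\delta\quad\text{for each }i,\\
\avg_i\min\{e(w_{ij}\mid V_j),e(r_{ij}\mid V_j)\}&\le2\delta\quad\text{for each }j.
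\end{split}
\end{equation}
Also let $\theta^\circ$ be a member of a fixed cover of $\Theta$, of size at most $e^{H(\delta)}$, with $\avg_i|\theta_i-\theta^\circ_i|\le\delta$.

\emph{Revealing columns.} We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Draw $j_1,\dots,j_T$ uniformly and independently of everything else. Put
\[
D_t=(Z_1,\dots,Z_t),\qquad S_q=\big(\kappa,\theta^\circ,(j_s,V_{j_s})_{s\le q}\big).
\]
The chain rule gives, for all $i,t$ and all $q\le T$ respectively,
\[
\sum_{q=0}^{T-1}\avg_jI(U_i;V_j\mid D_t,S_q)\le2h_L,\qquad
\sum_{t=0}^{n_0-1}I(S_q;Z_{t+1}\mid D_t)=I(S_q;D_{n_0})\le H_0 .
\]
The second bound uses the independence of the indices $j_s$ from the data. Averaging over $t<n_0$ and $q<T$, we find a pair $(t,q)$ with
\begin{equation}\label{info}
\avg_{ij}I(U_i;V_j\mid D_t,S_q)+I(S_q;Z_{t+1}\mid D_t)\le3\delta^2 .
\end{equation}
Let $\E_1$ condition on $D_t$ and $\E_2$ on $(D_t,S_q)$. Define
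\[
\theta^{(s)}_i=\avg_j\frac{\E_s(w_{ij}\mu_{ij})}{\E_s(w_{ij})},\qquad s=1,2.
\]
Only $\theta^{(1)}$ can be computed from the data.

\emph{Accuracy of $\theta^{(2)}$.} We have the identity
\[
\frac{\E_2(w_{ij}\mu_{ij})}{\E_2(w_{ij})}=\theta_i^\circ+\frac{\E_2\{w_{ij}(\theta_i-\theta^\circ_i)\}}{\E_2(w_{ij})}+\E_2(r_{ij})+\frac{\cov_2(w_{ij},r_{ij})}{\E_2(w_{ij})}.
\]
The second term has average absolute value at most $C\delta$. The third averages to zero over $j$. For the fourth, apply Lemma \ref{four} with $(U_i,V_j)$ under the conditional law, which fixes $\kappa$. Then \eqref{labels}, \eqref{info} and Jensen's inequality give $\E\avg_{ij}|\cov_2(w_{ij},r_{ij})|\le C\delta$. Hence $\E\avg_i|\theta_i^{(2)}-\theta_i|\le C\delta$.

\emph{Removing the revealed information.} Given the state and all other observations, $Z_{t+1}$ has law proportional to $p^*$ restricted to the unused rows and columns. This restriction is within $C(n_0/N+\Delta)$ of $p$ in $\ell_1$, and normalizing at most doubles the distance. By averaging, the law of $Z_{t+1}$ under $\E_s$ is within $C(\delta+\E_s\Delta)$ of $\E_sp$. By \eqref{info} and Pinsker's inequality, these two conditional laws have expected $\ell_1$ distance at most $C\delta$. Thus
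\[
\E\|\E_1p-\E_2p\|_1\le C(\delta+\E\Delta).
\]
Now $w_{ij}=N^2\sum_yp(i,j,y)$ and $w_{ij}\mu_{ij}=N^2\sum_yy\,p(i,j,y)$, and $w$ is bounded below. It follows that $\E\avg_i|\theta_i^{(1)}-\theta_i^{(2)}|\le C(\delta+\E\Delta)$. So $\theta^{(1)}$, truncated to $[-1,1]$, has Bayes risk at most $C_2(\delta+\E\Delta)$, where $C_2$ depends only on $B$.

\emph{One rule for all states.} The sample space is finite, so the rules form a compact convex set. Risk minus $C_2\Delta$ is continuous and convex in the rule, and its prior average is affine in the prior. By the minimax theorem, some rule makes it at most $C_2\delta$ in every state.

For measurability, enumerate the rules with rational values and take the first for which this supremum is at most $(C_2+1)\delta$. One exists because risk is 1-Lipschitz in the rule. The array $w$ is continuous in the array $\eta(l_j,a_i)$, by boundedness and uniqueness of the scaling. Assumption 2 therefore reduces each supremum to a countable one, which is measurable in the lists.
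\end{proof}

\subsection{Proof of Theorem 2(b)}

The condition on $n$ ensures $n\ge2N$. Replace each outcome by a random value in $\{-4,4\}$ whose conditional mean is that outcome. Form the lists by applying independent uniform permutations to
\[
(A_1,\dots,A_N)\qquad\text{and}\qquad(L_1,\dots,L_{n_0},L_{N+1},\dots,L_{2N-n_0}).
\]
For $t\le n_0$, let $Z_t$ contain the row assigned to $A_t$, the column assigned to $L_t$, and the randomized outcome. With respect to $\varpi^N\times Q^N$ and counting measure, the joint density of the lists and these triples is proportional to $\prod_tp^*(Z_t)$ on sequences with distinct rows and columns. Here $w^*_{ij}=w^*(l_j,a_i)$ and $\mu^*_{ij}=\mu^*(l_j,a_i)$. Given the lists, the data thus have exactly the law in Lemma \ref{grid}.

Let $P\in\cP$ have the same marginals as $P^*$, with parameters $(\kappa,\eta,m,\theta)$. Use these parameters to complete the state. Write $w^P,\mu^P$ for the population functions of $P$ evaluated on the grid. All but $n_0$ of the $N^2$ pairs of a dose and a covariate have law $Q\times\varpi$, so
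\[
\E\avg_{ij}\big(|w^*_{ij}-w^P_{ij}|+|\mu^*_{ij}-\mu^P_{ij}|\big)\le\Delta_P+C/N,
\]
where $\Delta_P$ is the integral in the definition of $\Delta(P^*)$.

It remains to compare $(w^P,\mu^P)$ with $(w,\mu)$. The three quantities
\[
\alpha_i=1-\avg_jw^P_{ij},\qquad\beta_j=1-\avg_iw^P_{ij},\qquad
\mu^P_{ij}-\mu_{ij}=\avg_{j'}m(l_{j'},a_i)-\int m(l,a_i)\,dQ(l)
\]
have mean squares at most $C/N$. Indeed, apart from at most one term, each is an average of bounded variables that are independent and centered given the dose or covariate in question.

By \eqref{model}, $w_{ij}=w^P_{ij}e^{z_{ij}}$ with $z_{ij}=x_i+y_j$, and we may take $\avg_ix_i=0$. Let $\|\cdot\|$ be the root mean square, so that $\|z\|^2=\|x\|^2+\|y\|^2$. Both arrays are at least $e^{-4B}$, whence
\[
e^{-4B}\|z\|^2\le\avg_{ij}(w_{ij}-w^P_{ij})z_{ij}=\avg_ix_i\alpha_i+\avg_jy_j\beta_j\le\|z\|\,(\|\alpha\|^2+\|\beta\|^2)^{1/2}.
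\]
As $|w_{ij}-w^P_{ij}|\le e^{4B}|z_{ij}|$, we conclude that $\E\Delta\le\Delta_P+CN^{-1/2}\le\Delta_P+C\delta$.

Define $\hat\theta(a)$ by replacing $A_N$ with $a$, applying the rule of Lemma \ref{grid}, and reading the entry in its row. The doses $A_{n_0+1},\dots,A_N$ are independent draws from $\varpi$ with symmetric roles. Therefore
\[
\E\int|\hat\theta-\theta|\,d\varpi\le\frac N{N-n_0}\,\E\avg_i|\hat\theta_i-\theta_i|\le C(\delta+\Delta_P).
\]
Averaging over the auxiliary randomization cannot increase this risk. Finally $\int|\theta-\theta^*|\,d\varpi\le\Delta_P$, and the estimator does not depend on $P$, so we may take the infimum over $P$. This proves (b).

For \eqref{size}, apply (b) at the accuracy $C\delta$ of part (a), and use $\log^4(1/\delta)\le C/\delta$. If that accuracy exceeds $1/2$, the estimator $\hat\theta=0$ suffices. \qed

\subsection{Proof of Theorem 3}

We compare two mixtures, as in Robins and Ritov (1997) and Robins et al.\ (2009). The priors come from an exponential tilt. Tilting a measure to obtain concentration is an idea also used by Austin (2018).

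\begin{lemma}\label{tilt}
Let $\Phi$ map $\{-1,1\}^N$ into a Euclidean unit ball. There is a law for $\sigma$ such that
\[
\E\exp\langle x,\Phi(\sigma)-\E\Phi(\sigma)\rangle\le\exp(32|x|^2/N)\quad\text{for all }x,
\]
and $|\E\sigma_i|\le1/2$ for at least $3N/4$ indices $i$.
\end{lemma}

\begin{proof}
Let $\lambda=N/128$, and let $\E_0$ denote the uniform law. The function $F(z)=\log\E_0e^{\langle z,\Phi\rangle}-|z|^2/(4\lambda)$ has a global maximizer $z$. Take the law with density proportional to $e^{\langle z,\Phi\rangle}$. Stationarity gives $z=2\lambda\E\Phi$, and then $F(z+x)\le F(z)$ is the stated inequality.

The log density relative to the uniform law is at most $2|z|\le4\lambda$. Relative entropy from a product law is at least the sum of the marginal relative entropies. So Pinsker's inequality gives $\sum_i(\E\sigma_i)^2\le8\lambda=N/16$, which proves the last claim.
\end{proof}

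\emph{Priors.} Take a jointly $\eps$-shattered set $x_1,\dots,x_N$ with $N\ge Cn^2$. Let $\eta_\tau$ and $m_\sigma$ realize the sign patterns $\tau$ and $\sigma$. Necessarily $\eps\le2$.

In case (a) the $x_i$ are covariates, and $z=1,0$ indexes the doses $a,a'$. Put
\[
p_i=\expit\{\eta_\tau(x_i,a)-\eta_\tau(x_i,a')\},\qquad D_i=m_\sigma(x_i,a),\qquad D_i'=m_\sigma(x_i,a').
\]
In case (b) the $x_i$ are doses, and $z=1,0$ indexes the covariates $l,l'$. Put
\[
p_i=\expit\{\eta_\tau(l,x_i)-\eta_\tau(l',x_i)\},\qquad D_i=m_\sigma(l,x_i)-m_\sigma(l',x_i),\qquad D_i'=0 .
\]
In both cases write $p_{i1}=p_i$ and $p_{i0}=1-p_i$. These are at least $c$. Draw $\sigma$ and $\tau$ independently from the laws of Lemma \ref{tilt} for the vectors
\[
(\sigma_i,D_i,D_i',\sigma_iD_i,\sigma_iD_i')_{i\le N}/(5\sqrt N),\qquad(\tau_i,p_i,\tau_ip_i)_{i\le N}/(5\sqrt N).
\]
The set $\mathcal I$ of indices with $|\E\sigma_i|\le1/2$ and $|\E\tau_i|\le1/2$ has size at least $N/2$. From now on $i$ ranges over $\mathcal I$.

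Call $F_i$ \emph{admissible} if it is a linear combination, with nonrandom coefficients bounded by $C$, of products of one of $1,\sigma_i,D_i,D_i',\sigma_iD_i,\sigma_iD_i'$ with one of $1,\tau_i,p_i,\tau_ip_i$. Apply Lemma \ref{tilt} first to $\tau$ given $\sigma$, and then to $\sigma$. For admissible variables this gives
\begin{equation}\label{subg}
\E\exp\{t\avg_i(F_i-\E F_i)\}\le\exp(Ct^2/N),\qquad t\in\mathbb R .
\end{equation}
In particular $\avg_iF_i$ has variance at most $C/N$.

\emph{Marginal weights.} Any value of $D_i$ with $\sigma_i=1$ exceeds any value with $\sigma_i=-1$ by more than $2\eps$. Hence $\cov(\sigma_i,D_i)\ge3\eps/4$, and similarly $\cov(\tau_i,p_i)\ge c\eps$. Define
\[
s_i=\frac{\sigma_i-\E\sigma_i}{\cov(\sigma_i,D_i)},\qquad t_i=\frac{\tau_i-\E\tau_i}{\cov(\tau_i,p_i)},\qquad\bar p_i=\E p_i,\qquad\bar p=\avg_i\bar p_i .
\]
Let $(\zeta_1,\zeta_0)=(-1,0)$ in case (a), and $(\zeta_1,\zeta_0)=(-1/(1-\bar p),\,1/\bar p)$ in case (b). Put
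\[
k_i=\zeta_1\bar p_i+\zeta_0(1-\bar p_i)+(\zeta_1-\zeta_0)\bar p_i(1-\bar p_i)t_i,\qquad q_i=1+b\,s_ik_i .
\]
The two hypotheses are $b=0$ and $b=b_1=c_1\eps^2$. Since $|s_i|,|k_i|\le C/\eps$, a small enough $c_1$ ensures $b_1\le1$ and $|q_i-1|\le1/2$. Direct calculation gives $\E(k_ip_{iz})=\zeta_z\E p_{iz}$. Together with $\E s_i=0$, $\E(s_iD_i)=1$ and independence, this yields
\begin{equation}\label{moments}
\E(q_ip_{iz})=\E p_{iz},\qquad\E(q_ip_{iz}D_i)=(\E p_{iz})(\E D_i+b\zeta_z).
\end{equation}
In case (a) we also have $\E(q_ip_{i0}D_i')=(\E p_{i0})(\E D_i')$, because $\zeta_0=0$.

\emph{The laws.} Give the point $(i,z)$ probability $q_ip_{iz}/\sum_jq_j$. This is $e^{\eta_\tau}$ times a function of $i$, so the treatment model holds. In case (a), use Assumption 3 to choose a curve with
\[
\theta_b(a)=b(1-\bar p),\qquad\theta_b(a')=\avg_i\E\{(q_i-1)D_i'\}.
\]
In case (b) take $\theta_b\equiv b$. These curves do not depend on $(\sigma,\tau)$. Define $\mu=\theta_b+r$ from $m_\sigma$ by \eqref{model}, and let $Y\in\{-4,4\}$ have conditional mean $\mu$. Since $|\mu|\le3$, every resulting law belongs to $\cP$.

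The centering in \eqref{model} involves the ratios $\avg(q_iD_i)/\avg q_i$ and $\avg(q_iD_i')/\avg q_i$ in case (a), and $\avg(q_ip_i)/\avg q_i$ in case (b). Replace each numerator and denominator by its expectation. This turns $\mu$ into
\begin{align*}
\text{(a)}\quad&\tilde\mu_{i1}=b+D_i-\avg_j\E D_j, &&\tilde\mu_{i0}=D_i'-\avg_j\E D_j',\\
\text{(b)}\quad&\tilde\mu_{i1}=b+(1-\bar p)D_i, &&\tilde\mu_{i0}=b-\bar pD_i .
\end{align*}
By \eqref{subg}, $\E\max_{i,z}|\mu_{iz}-\tilde\mu_{iz}|\le CN^{-1/2}$. The replacement therefore changes each mixture law of $n$ observations by at most $CnN^{-1/2}$ in total variation.

\emph{Indistinguishability.} After the replacement, an observation has mass function proportional to
\[
\Lambda(i,z,y)=\frac{q_ip_{iz}}{2|\mathcal I|}\Big(1+\frac{y\tilde\mu_{iz}}{16}\Big).
\]
By \eqref{moments} and the identity following it, $\bar\Lambda=\E\Lambda$ is the same under both hypotheses. Moreover $|\mathcal I|\Lambda(i,z,y)$ is admissible and lies in $[c,C]$.

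Consider independent Poisson counts with means $40n\Lambda$, mixed over the prior. Compare them with Poisson counts with means $40n\bar\Lambda$. If $\Lambda'$ is an independent copy of $\Lambda$, the chi-squared divergence satisfies
\[
1+\chi^2=\E\exp\Big\{40n\sum_{i,z,y}\frac{(\Lambda-\bar\Lambda)(\Lambda'-\bar\Lambda)}{\bar\Lambda}\Big\}\le\exp(Cn^2/N).
\]
The inequality is \eqref{subg} given $\Lambda'$, since $(\Lambda'-\bar\Lambda)/\bar\Lambda$ is bounded.

The total count has mean at least $20n$, so by Chebyshev's inequality it is below $n$ with probability at most $1/18$. Otherwise, ordering the points at random and keeping the first $n$ gives an independent sample from the normalized $\Lambda$. The two original mixtures are thus within total variation
\[
1/9+\{\exp(Cn^2/N)-1\}^{1/2}+CnN^{-1/2},
\]
which is at most $1/2$ when $N/n^2$ is a large enough constant or more.

Let $\nu_0$ be uniform on the doses used. Every law constructed has $\varpi\ge c\nu_0$, and $\int|\theta_{b_1}-\theta_0|\,d\nu_0\ge c\eps^2$. By the triangle inequality, the $L_1(\nu_0)$ losses of any estimate under the two hypotheses sum to at least $c\eps^2$. Integrating against the minimum of the two mixture densities proves (a) and (b).

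\emph{Doses with densities.} Choose each $\theta_b$ to be a right-continuous step function. Each law above has conditional dose law proportional to $e^{\eta(l,a)}\nu(da)$ for a finitely supported probability measure $\nu\ge c\nu_0$. Keep $Q,\eta,m,\theta_b$, and convolve $\nu$ with the uniform law on $[0,\gamma]$. For small $\gamma$ this gives a law in $\cP$ whose dose has a density. By right-continuity, its total variation distance from the original law of $(L,A+\gamma U,Y)$, with $U$ independent and uniform on $[0,1]$, tends to zero as $\gamma\downarrow0$. There are finitely many laws, so the mixtures remain within total variation $2/3$ for small $\gamma$. The preceding paragraph then applies with $\nu_0$ convolved in the same way. \qed

\subsection{Proofs of Theorem 1 and Corollary 1}

In Theorem 1, (a) implies (b) by restriction, and Theorem 3 shows that (b) implies (c). Theorem 2(a) shows that (c) implies (d), and Theorem 2(b) shows that (d) implies (a).

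The dimensions of a union are the maxima of those of its members, which gives the first claim of Corollary 1. If the dimensions and $H$ are polynomially bounded, \eqref{size} gives a polynomial rate. Conversely, suppose $R_n(\cP)=O(n^{-\alpha})$. Then $R_n(\cP)<c\eps^2$ for some $n=O(\eps^{-2/\alpha})$, and Theorem 3 forces both dimensions to be $O(\eps^{-4/\alpha})$. \qed

\subsection{Proof of Theorem 4}

Divide each of $(0,1)$ and $[-1,1]$ into $M$ equal blocks. On each dose block let $\tau(a)$ equal 1 on one half and $-1$ on the other, in an order chosen by a fair coin. Define $\sigma(l)$ on the covariate blocks in the same way, with all coins independent. Take $Q$ uniform and $Y\in\{-4,4\}$, with
\[
\pi(a\mid l)=\frac{e^{\tau(a)l}}{\cosh l}=1+\tau(a)\tanh l,\qquad\mu(l,a)=\sigma(l).
\]
Then $\varpi$ is uniform, $w=\pi$ and $\theta=0$. These laws satisfy T1 and O1.

The likelihood involves only the coins of blocks that contain an observation. Suppose neither the block of $a$ nor that of $l$ contains one. Then $\tau(a)$ and $\sigma(l)$ remain independent fair signs given the data. The conditional mean of $|\hat w-w|\,|\hat\mu-\mu|$ at $(l,a)$ is therefore at least $|\tanh l|$. Such points have $Q\times\varpi$ measure at least $1-2n/M$. The Bayes risk is thus at least
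\[
\int|\tanh l|\,dQ(l)-2n/M=\log\cosh1-2n/M .
\]
Letting $M\to\infty$ completes the proof. \qed

\end{document}
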